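# The Price of Not Knowing How Many Participants Are Honest: Tight Bounds for Differentially Private Crowdsensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The S2M scheme of Sei and Ohsuga protects a crowdsensing participant who cannot tell how many other participants collude with the aggregator. Its privacy level stays the same when many of them are honest. We determine how far this guarantee can be improved. We fix the number of categories and consider all protocols with independent coins, private channels, any number of rounds, and information-theoretic privacy against semi-honest coalitions. Given a pure privacy level $\epsilon_k$ for each number $k$ of honest participants, we find the optimal mean squared error (MSE) up to constant factors. For $\epsilon_k=\epsilon/\sqrt k$ and $N\to\infty$ participants we also find the leading constant: not knowing $k$ costs a factor of order $\ln\ln N$. By adding secure summation and rare bursts of dummies to S2M, we obtain $\epsilon_k=O(\sqrt{\ln\ln k/k})$ with an arbitrarily small increase in MSE. No protocol in our model improves this order at that accuracy.**

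***Index Terms*—mobile crowdsensing, differential privacy, collusion, lower bounds.**

## I. INTRODUCTION

In mobile crowdsensing, an untrusted aggregator estimates how many of $N$ participants fall into each of $F$ categories. Sei and Ohsuga [1] observed that the aggregator can enroll emulated phones at almost no cost. A participant therefore cannot rely on any promised number of honest peers. Their scheme, Single to Randomized Multiple Dummies (S2M), is $\epsilon$-differentially private even if only one participant is honest.

The worst-case MSE of S2M leaves little room for improvement, because its randomizer, with the best subset size, is asymptotically minimax among local randomizers [4]. Its privacy guarantee leaves more room. If $k$ participants happen to be honest, their combined noise has size $\sqrt k$, so one may hope for privacy of order $\epsilon/\sqrt k$. This is achievable when $k$ is known. We ask what is achievable for all $k$ at once.

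We allow the participants to run any multiparty protocol whose privacy is information-theoretic and whose parties have independent coins. For fixed $F$, we prove three results.

1. **Every pure privacy requirement.** For any nonincreasing sequence $(\epsilon_k)$, the optimal worst-case MSE is $\Theta_F(\min\{1,\Lambda/N\})$, where $\Lambda$ is the explicit quantity (6). One secure summation attains it, so further interaction gains at most a constant factor.

2. **The exact price of not knowing $k$.** For $\epsilon_k=\epsilon/\sqrt k$ with fixed $\epsilon$ and $N\to\infty$, the optimal MSE is
$$(4+o(1))\,\frac{F-1}{F}\cdot\frac{\ln\ln N}{\epsilon^2N}.$$
Meeting this requirement for any one known $k$ needs MSE only $O_F(1/(\epsilon^2N))$.

3. **The limit for S2M.** A modification of S2M keeps its $\epsilon$ guarantee, multiplies its MSE by at most $1+\eta$ for any fixed $\eta>0$, and has $\epsilon_k=O(\sqrt{\ln\ln k/k})$. This order is optimal at that MSE, even if $N^{0.99}$ participants are promised to be honest and an additive privacy error $\delta=k^{-1.01}$ is allowed. As $\eta\to0$, the leading constant is optimal for $F=2$, and it is within a factor tending to 1 as $F\to\infty$.

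The lower bounds are the main contribution. Privacy forces the statistical evidence leaving any group of participants to be bounded. The evidence from a random union of many smaller groups is nearly Gaussian, so some of it must be discarded. This loss recurs at every group size, and we add up the losses.

Section II gives the models, and Section III reviews earlier work. Section IV describes our protocol, and Section V sets its parameters. Section VI compares it with all other protocols. Section VII discusses the assumptions, and Section VIII concludes. The longer proofs are in the appendices.

## II. MODELS

### A. Application Model

Participant $u\in[N]=\{1,\dots,N\}$ has a true category $t_u\in[F]$, where $F\ge2$. The contingency table is $x=\sum_u e_{t_u}$, where $e_1,\dots,e_F$ are the unit vectors.

The parties are the participants and the aggregator. They have independent private coins, and each pair has a private channel. A *protocol* runs for an arbitrary finite number of rounds. In each round, each party sends each other party a message from a countable set. The message is determined by the sender's input, its coins, and the messages it has received. Finally, the aggregator outputs $\widehat x\in\mathbb R^F$.

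This model contains local randomization, public coins, and secure summation. It also contains shuffling of boundedly many messages from a finite set, since a shuffle can be carried out by securely summing message counts.

### B. Attack Model

A nonempty set $H\subseteq[N]$ of participants is honest. The others pool their knowledge with the aggregator. As in [1], everyone follows the protocol, and the protocol is not told $H$. The coalition has unlimited computing power.

The *view* $V_H$ is the record of all messages, in both directions, between $H$ and the remaining parties. Given this record, the coalition's own coins reveal nothing further about $H$ (see Appendix B).

### C. Privacy Metric

**DEFINITION II.1.** *The view $V_H$ is $(\epsilon,\delta)$-private if*
$$P(V_H\in B\mid t)\le e^{\epsilon}P(V_H\in B\mid t')+\delta$$
*for every set $B$ and all data $t,t'$ that differ only at one member of $H$. When $\delta=0$, the privacy is pure and we call the view $\epsilon$-private.*

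**DEFINITION II.2** (privacy profile)**.** *A profile is a sequence $\infty\ge\epsilon_1\ge\dots\ge\epsilon_N>0$. A protocol satisfies it if $V_H$ is $\epsilon_{|H|}$-private for every nonempty $H$. The value $\infty$ imposes no condition.*

### D. Utility Metric

Following [1], we use $MSE=\|\widehat x-x\|^2/(FN^2)$, with the Euclidean norm. It is convenient to rescale it.

**DEFINITION II.3** (noise level)**.** *The noise level of a protocol is*
$$v=\max_t\frac{E\|\widehat x-x\|^2}{(F-1)N}.$$
*Thus its worst-case expected MSE is $(F-1)v/(FN)$.*

### E. Problem

**PROBLEM II.4.** *Given $N$, $F$, and a profile, find the infimum $v^*$ of the noise levels of all protocols that satisfy the profile.*

## III. RELATED WORK

The randomizer of S2M is also known as subset selection [2], [3]. Its optimality in the local model is studied in [4], [5]. These results concern a constant profile.

Distributed noise generation [6], [7] calibrates the noise to a promised number of honest participants, and it is often combined with secure summation [8]. Harrison and Manurangsi [9] compute the exact pure privacy level when only a fraction of the shares of a discrete Laplace variable is present. This gives the profile of one mechanism, whereas we optimize over all protocols.

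For $\epsilon\le1$, shuffling $k$ locally private reports gives privacy level $O(\epsilon\sqrt{\ln(1/\delta)/k})$ with additive error $\delta$ [10]. For polynomially small $\delta$, this is of order $\sqrt{\ln k/k}$. Balcer et al. [11] define shuffle privacy as a function of the honest fraction, and Definition II.2 follows that idea. Ghazi et al. [12] obtain pure privacy from shuffling. Letting each participant add wide noise with a small probability is an idea from [7] and [12], which we use at many scales together. Augmented shuffling [13] resists collusion by trusting an intermediary to add noise, so it lies outside our model.

The closest lower bounds are those for multiparty differential privacy. Beimel et al. [14] and Chan et al. [15] treat summation under restricted communication. McGregor et al. [16] treat two parties, and Kairouz et al. [17] treat the case in which all other parties collude. Ghazi et al. [18] reduce to the local model by treating disjoint groups as single users. One such partition gives only $v^*=\Omega(1/\epsilon^2)$ for the profile $\epsilon/\sqrt k$ with $\epsilon\le1$, whichever group size is used. To our knowledge, no earlier lower bound for general protocols accumulates the costs of different coalition sizes.

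We use three known tools. The conditional independence of inputs given a transcript is standard [14], [16]. Fisher information and the van Trees inequality were applied to local privacy in [19]. Tracking the loss in projections of scores is familiar from entropic proofs of the central limit theorem [20].

## IV. PROPOSED METHOD

### A. Analysis of S2M

In S2M, a participant reports a set of $s$ categories. The set contains the true category with probability $p$, and its other members are uniformly chosen dummies. Each false category appears with probability $q$. The parameters in [1] are
$$s=\max\Big(\Big\lfloor\frac F{1+e^\epsilon}\Big\rfloor,1\Big),\qquad p=\frac{e^\epsilon s}{F-s+e^\epsilon s},\qquad q=\frac{s-p}{F-1}.$$
The noise level is
$$v_S=\frac{p(1-p)+(F-1)q(1-q)}{(F-1)(p-q)^2}.\tag{1}$$

Consider the covariance of the report's indicator vector on the space of vectors with coordinate sum zero. Let $v_-$ be its least eigenvalue divided by $(p-q)^2$. Every set of size $s$ has positive probability, so $v_->0$.

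By symmetry, one eigenvalue is $p(1-p)F/(F-1)$ and the other $F-2$ are equal. All of them sum to the numerator of (1). Hence $v_-=v_S$ for $F=2$. As $F\to\infty$ with $\epsilon$ fixed, we have $p\to1/2$ and $q\to1/(1+e^\epsilon)$, so
$$v_-\to\sinh^{-2}(\epsilon/2),\qquad v_S\to\sinh^{-2}(\epsilon/2).\tag{2}$$

Secure summation alone does not improve the pure privacy of S2M. All $k$ honest participants may report the same set, which contains $i$ but not $j$. The sum reveals this event, and changing one true category from $j$ to $i$ multiplies its probability by $e^\epsilon$. We therefore add dummies that cover such rare outcomes.

### B. The Anonymization Algorithm

Let $\mathcal Z=\{z\in\mathbb Z^F:\sum_i z_i=0\}$. A *burst of width* $\sigma\ge1$ is a vector of signed dummy counts with law
$$G_\sigma(z)\propto e^{-\|z\|/\sigma},\qquad z\in\mathcal Z.$$
It has mean zero. Comparing lattice sums with integrals gives
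$$G_\sigma(z)\ge c_F\,\sigma^{-(F-1)}e^{-\|z\|/\sigma},\qquad \sum_z\|z\|^2G_\sigma(z)\le C_F\sigma^2.\tag{3}$$
Throughout, $c_F$ and $C_F$ denote positive constants that depend only on $F$ and may change between occurrences.

We use two kinds of noise.

- $\mathrm{Bur}(\alpha,\sigma)$ is the sum of a Poisson number, with mean $\alpha$, of independent bursts of width $\sigma$. Its expected squared norm is at most $C_F\alpha\sigma^2$.
- $\mathrm{Sw}(\nu)$ is the sum of a Poisson number, with mean $\nu(F-1)/2$, of independent uniform swaps $e_i-e_j$ with $i\ne j$. Its covariance is $\nu$ times the identity on the zero-sum space.

The rates $\alpha$ and $\nu$ add when independent copies are summed.

**Algorithm 1** Node protocol for participant $u$

1. In *S2M mode*, let $Y_u$ be the indicator vector of an S2M report. In *direct mode*, let $Y_u=e_{t_u}+\mathrm{Sw}(\nu)$.
2. Add independent $\mathrm{Bur}$ noises, with the parameters given in Section V.
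3. Share a uniform mask in $(\mathbb Z/Q\mathbb Z)^F$ with each other participant. In each pair, the participant with the smaller index adds the mask and the other subtracts it.
4. Send the result, modulo $Q$, to the aggregator.

Steps 3 and 4 are standard secure summation [8]. Given the masks known to the coalition, the honest messages are uniform subject to their sum. So $V_H$ is a randomized function of the sum of the honest participants' vectors after step 2, and it suffices to prove that this sum is private. In doing so we may ignore any independent summand whose law is the same for both data sets.

### C. The Reconstruction Algorithm

The aggregator adds the messages and represents each coordinate in $[(N-Q)/2,(N+Q)/2)$. Call the result $w$. In direct mode it outputs $\widehat x=w$. In S2M mode it uses the estimator of [1],
$$\widehat x_i=(w_i-qN)/(p-q).$$

Without modular reduction, both estimators are unbiased. By dominated convergence, their errors tend to the unreduced errors as $Q\to\infty$. We take $Q$ large and compute errors without the reduction.

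## V. PARAMETER DETERMINATION

### A. Constraints on the Burst Rate

The following lemma shows how rare the bursts may be.

**Lemma V.1.** *Fix $\gamma>0$ and the following objects.*

- *A finite family of laws on $\mathbb Z^F$. Each has a constant coordinate sum and a finite exponential moment. For all $i\ne j$, each support contains two points that differ by $e_i-e_j$. All covariance eigenvalues on the zero-sum space are at least $\lambda>0$.*
- *Bounded random vectors $Y,Y'\in\mathbb Z^F$ with the same constant coordinate sum and with $\Delta=\|EY-EY'\|>0$.*

*There is $\alpha_0\in(0,1/2)$ with the following property. Let $S$ be a sum of $n$ independent vectors with laws in the family. Let $B\sim\mathrm{Bur}(\alpha,\sigma)$, where*
$$n^{-1/8}\le\alpha\le\alpha_0,\qquad \sqrt n/2\le\sigma\le2\sqrt n.$$
*If all summands are independent, then the probability mass functions of $S+Y+B$ and $S+Y'+B$ have absolute log-ratio at most*
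$$(1+\gamma)\,\Delta\sqrt{\frac{2\ln(1/\alpha)}{\lambda n}}.\tag{4}$$

Appendix A contains the proof. In direct mode we use the single law $\mathrm{Sw}(1)$, with $Y=e_i$ and $Y'=e_j$. Then (4) becomes
$$2(1+\gamma)\sqrt{\ln(1/\alpha)/n}.\tag{5}$$

### B. Parameters That Preserve the MSE of S2M

**Theorem V.2.** *Fix $F$, $\epsilon$, and $\eta>0$. There are burst parameters, independent of $N$, for which S2M mode has noise level at most $(1+\eta)v_S$ and every view is $\epsilon$-private. Moreover, if $|H|=k$, then $V_H$ is private at the pure level*
$$(2+o(1))\sqrt{\frac{\ln\ln k}{v_-\,k}},$$
*where $o(1)\to0$ as $k\to\infty$, uniformly in $N$.*

*Proof.* Let $\alpha_j=\eta'/(j\ln^2(j+1))$ for $j\ge1$. Each participant adds $\mathrm{Bur}(\alpha_j2^{-j},2^{j/2})$ for every $j$. The total number of bursts is almost surely finite. By (3), the added expected squared norm is at most $C_F\sum_j\alpha_j=O(\eta')$. A small $\eta'$ therefore gives the required noise level. Adding independent noise preserves the $\epsilon$-privacy of S2M.

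Now let $2^j\le k<2^{j+1}$. The honest sum contains a copy of $\mathrm{Bur}(\alpha_j,2^{j/2})$. Let $Y,Y'$ be the reports of the participant whose category changes, and let $S$ be the sum of the other $n=k-1$ honest reports. For large $k$, Lemma V.1 applies with
$$\Delta=\sqrt2\,(p-q),\qquad \lambda=v_-(p-q)^2.$$
Since $\ln(1/\alpha_j)\sim\ln\ln k$ and $\gamma$ is arbitrary, (4) gives the claim. □

### C. Parameters for an Arbitrary Profile

Let $g=\lfloor\log_2N\rfloor$. The *scales* are $k_j=2^j$ for $0\le j<g$, together with $k_g=N$. Call a scale *active* if $\epsilon_{k_j}\le1$. Sort the numbers $k_j\epsilon_{k_j}^2$ of the active scales as $\tau_1\le\tau_2\le\cdots$, and define
$$\Lambda_0=\max_{k\le N}\frac{e^{-\epsilon_k}}k,\qquad \Lambda_1=\max_L\frac{\ln(1+L)}{\tau_L},\qquad \Lambda=\max(\Lambda_0,\Lambda_1).\tag{6}$$
If no scale is active, set $\Lambda_1=0$.

**Theorem V.3.** *(a) For every profile, direct mode can satisfy the profile with noise level at most $C_F\Lambda$.*

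*(b) For fixed $F$ and $\epsilon$, direct mode can satisfy $\epsilon_k=\epsilon/\sqrt k$ with noise level $(4+o(1))\ln\ln N/\epsilon^2$ as $N\to\infty$.*

*Proof.* (a) Take $\alpha_0$ from Lemma V.1 with $\gamma=1$. Let $\nu=K\Lambda_1$, where $K$ is a large constant depending on $F$. For the active scale $k_j$ of rank $L$, put
$$m_j=\lfloor\nu k_j/4\rfloor,\qquad \alpha_j=\max(\alpha_0L^{-2},\,m_j^{-1/8}).$$
By (6), $\nu k_j\ge K\ln(1+L)/\epsilon_{k_j}^2\ge K\ln2$. For large $K$ we therefore have $m_j\ge\nu k_j/8$ and $\alpha_j\le\alpha_0$.

Besides $\mathrm{Sw}(\nu)$, each participant adds $\mathrm{Bur}(K\Lambda_0,3)$ and, for each active scale, $\mathrm{Bur}(4\alpha_j/k_j,\sqrt{m_j})$. The $m_j$ at least double from one active scale to the next, so $\sum_j\alpha_j=O(1)$. The noise level is at most $C_F\Lambda$ by (3).

Given $k$ honest participants, let $k_j$ be the least scale with $k_j\ge k$. Then $k\ge k_j/4$.

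**Case 1: $k_j$ is active.** The honest sum contains $m_j$ copies of $\mathrm{Sw}(1)$ and a copy of $\mathrm{Bur}(\alpha_j,\sqrt{m_j})$. By (5), the square of its privacy level is at most
$$\frac{16\ln(1/\alpha_j)}{m_j}\le\frac{128\,(\ln(1/\alpha_0)+2\ln L)}{K\ln(1+L)}\,\epsilon_{k_j}^2\le\epsilon_k^2$$
when $K$ is large.

**Case 2: $k_j$ is not active.** Then $\epsilon_k>1$, and we may assume that it is finite. The honest sum contains $\mathrm{Bur}(\alpha,3)$ with $\alpha=kK\Lambda_0\ge Ke^{-\epsilon_k}$. Write its mass function as
$$R(z)=e^{-\alpha}\mathbf 1\{z=0\}+R_1(z).$$
For any swap $d$, we have $R_1(z)\le e^{1/2}R_1(z+d)$. Also $R_1\ge\alpha e^{-\alpha}G_3$. Hence, for large $K$,
$$\frac{R(z)}{R(z+d)}\le e^{1/2}+\frac1{\alpha G_3(d)}\le e^{\epsilon_k}\Big(e^{-1/2}+\frac1{KG_3(d)}\Big)\le e^{\epsilon_k}.$$

(b) Let $N_0=\lceil(\ln N)^{20}\rceil$. Each participant first adds the noise that (a) prescribes for a population of $N_0$. This protects every honest set of size at most $N_0$, and it contributes $O(\ln\ln N_0)=o(\ln\ln N)$ to the noise level.

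Fix $\gamma>0$, and set
$$\nu=4(1+\gamma)^3\,\frac{\ln\ln N}{\epsilon^2},\qquad \alpha=\frac1{\ln N\,\ln\ln N}.$$
Each participant also adds $\mathrm{Sw}(\nu)$ and, for $1\le j\le g$, $\mathrm{Bur}(\alpha2^{-j},\sqrt{\nu2^j})$. These contribute $\nu+O(\nu\alpha g)=(1+o(1))\nu$.

For $k>N_0$, apply (5) with $n=\lfloor\nu k\rfloor$ and $2^j\le k<2^{j+1}$. The hypotheses hold for large $N$. The privacy level is at most $(1+o(1))(1+\gamma)^{-1/2}\epsilon/\sqrt k\le\epsilon/\sqrt k$. Finally, let $\gamma\to0$. □

## VI. EVALUATION

We evaluate these protocols by proving lower bounds for every protocol of Section II.

### A. Lower Bounds

**Theorem VI.1.** *For all $N$, $F\ge2$, and every profile, each protocol that satisfies the profile has noise level at least $c_F\min(N,\Lambda)$.*

**Theorem VI.2.** *Fix $F\ge2$, $a,\gamma\in(0,1)$, and $\beta>0$. Let $N$ be sufficiently large, and let $1/\ln N\le v\le\ln N$. Every protocol with noise level at most $v$ has a set $H$, of some size $k\ge N^a$, whose view is not*
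$$\Big(2(1-\gamma)\sqrt{\frac{\ln\ln N}{v\,k}},\ \ k^{-1-\beta}\Big)\text{-private}.$$

Both theorems are proved in Appendix B.

**Corollary VI.3.** *For every profile, $v^*=\Theta_F(\min(N,\Lambda))$. For $\epsilon_k=\epsilon/\sqrt k$, with $F$ and $\epsilon$ fixed and $N\to\infty$,*
$$v^*=(4+o(1))\ln\ln N/\epsilon^2.$$

*Proof.* The upper bounds follow from Theorem V.3 and from the protocol that sends nothing and outputs zero, whose noise level is at most $N$. The lower bounds follow from Theorem VI.1 and from Theorem VI.2 with $v=4(1-\gamma)^2\ln\ln N/\epsilon^2$. □

### B. Typical Profiles

Table I evaluates (6). The first two rows recover the known rates for local privacy and for a promised number of honest participants. The third row shows that amplification at any fixed power below $1/2$ costs only a constant factor. The last row shows how the price at the power $1/2$ depends on the range of possible $k$.

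TABLE I. ORDER OF $\Lambda$ FOR $\epsilon\le1$

| Requirement | Order of $\Lambda$ |
|---|---|
| $\epsilon_k=\epsilon$ for all $k$ | $1/\epsilon^2$ |
| $\epsilon_k=\epsilon$, only for $k\ge k_{\min}$ | $1/(k_{\min}\epsilon^2)$ |
| $\epsilon_k=\epsilon/k^c$, with fixed $0<c<1/2$ | $1/\epsilon^2$ |
| $\epsilon_k=\epsilon/\sqrt k$, only for $k\ge k_{\min}$ | $\ln(2+\log_2(N/k_{\min}))/\epsilon^2$ |

### C. The Limit for S2M

Suppose that, for all large $N$, some protocol has noise level at most $(1+\eta)v_S$ and has $(C\sqrt{\ln\ln k/k},\,k^{-1-\beta})$-private views for all $k\ge N^a$. Theorem VI.2 gives
$$C\ge\frac2{\sqrt{(1+\eta)v_S}}.$$
Theorem V.2 achieves every $C>2/\sqrt{v_-}$ with $\delta=0$. As $\eta\to0$, the two constants agree for $F=2$. By (2), both tend to $2\sinh(\epsilon/2)$ when we then let $F\to\infty$.

## VII. DISCUSSION

### A. Trust Assumptions

The lower bounds need information-theoretic privacy and independent coins. Under computational assumptions, generic secure computation can simulate a trusted curator. A trusted dealer could likewise distribute secret shares of a single noise vector.

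Our protocol uses private channels between participants, which S2M does not need. If all these channels are compromised, S2M mode still has the original $\epsilon$ guarantee.

### B. Remaining Gaps

For fixed $F\ge3$, the constants in Section VI-C differ by the factor $\sqrt{v_S/v_-}$, and we do not close this gap. We also do not determine the leading constant when $F$ grows with $N$. Theorem V.2 is asymptotic in $k$, so a deployment would need to compute its finite-sample profile numerically.

## VIII. CONCLUSION

For a fixed number of categories, we determined up to constants the optimal error for every pure privacy profile, among information-theoretically private protocols with independent coins. At essentially the accuracy of S2M, privacy can improve with the unknown number $k$ of honest participants at the rate $\sqrt{\ln\ln k/k}$. No amount of interaction gives a better order.

## REFERENCES

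[1] Y. Sei and A. Ohsuga, "Differential private data collection and analysis based on randomized multiple dummies for untrusted mobile crowdsensing," *IEEE Trans. Inf. Forensics Security*, 2017, doi: 10.1109/TIFS.2016.2632069.

[2] S. Wang et al., "Mutual information optimally local private discrete distribution estimation," arXiv:1607.08025, 2016.

[3] M. Ye and A. Barg, "Optimal schemes for discrete distribution estimation under locally differential privacy," *IEEE Trans. Inf. Theory*, 2018.

[4] M. Ye and A. Barg, "Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$," *Electron. J. Statist.*, 2019.

[5] M. Pan, "Strict optimality of frequency and distribution estimation under local differential privacy," arXiv:2603.11523, 2026.

[6] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," in *Proc. EUROCRYPT*, 2006.

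[7] E. Shi, T.-H. H. Chan, E. Rieffel, R. Chow, and D. Song, "Privacy-preserving aggregation of time-series data," in *Proc. NDSS*, 2011.

[8] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," in *Proc. ACM CCS*, 2017.

[9] C. Harrison and P. Manurangsi, "Infinitely divisible noise for differential privacy: Nearly optimal error in the high $\varepsilon$ regime," arXiv:2504.05202, 2025.

[10] V. Feldman, A. McMillan, and K. Talwar, "Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling," in *Proc. IEEE FOCS*, 2021.

[11] V. Balcer, A. Cheu, M. Joseph, and J. Mao, "Connecting robust shuffle privacy and pan-privacy," in *Proc. SODA*, 2021.

[12] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, R. Pagh, and A. Velingker, "Pure differentially private summation from anonymous messages," in *Proc. ITC*, 2020.

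[13] T. Murakami, Y. Sei, and R. Eriguchi, "Fully oblivious differential privacy for frequency estimation in the augmented shuffle model with trusted processors," arXiv:2606.09402, 2026.

[14] A. Beimel, K. Nissim, and E. Omri, "Distributed private data analysis: On simultaneously solving how and what," arXiv:1103.2626; conference version in *Proc. CRYPTO*, 2008.

[15] T.-H. H. Chan, E. Shi, and D. Song, "Optimal lower bound for differentially private multi-party aggregation," in *Proc. ESA*, 2012.

[16] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," in *Proc. IEEE FOCS*, 2010.

[17] P. Kairouz, S. Oh, and P. Viswanath, "Secure multi-party differential privacy," in *Proc. NIPS*, 2015.

[18] B. Ghazi, R. Kumar, P. Manurangsi, and S. Wang, "Differential privacy on trust graphs," in *Proc. ITCS*, 2025.

[19] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," *IEEE J. Sel. Areas Inf. Theory*, 2020.

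[20] A. R. Barron, "Entropy and the central limit theorem," *Ann. Probab.*, 1986.

[21] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*. Springer, 2011.

[22] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

## APPENDIX A
## PROOF OF LEMMA V.1

*Proof.* Here $c$ and $C$ depend only on the objects fixed in the lemma. Put $D=F-1$ and $\kappa=\sqrt{2\ln(1/\alpha)}$. Taking $\alpha_0$ small makes both $\kappa$ and $n$ large, and we always have $\kappa\le\sqrt{\ln n}$.

Let $P,P'$ be the mass functions of $S+Y$ and $S+Y'$. Let $\mu=EY-EY'$, and let $\Sigma=\mathrm{Cov}(S)/n$ on the zero-sum space. The eigenvalues of $\Sigma$ lie in $[\lambda,C]$. For $z$ in the coset of $\mathcal Z$ that contains these sums, write
$$y=(z-ES-EY)/\sqrt n.$$
Let $\phi$ be the $\mathcal N(0,\Sigma)$ density multiplied by the covolume of $\mathcal Z$.

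**Step 1: local estimates.** Uniformly in $z$,
$$n^{D/2}P(z)=\phi(y)+O(n^{-1/2}),\tag{7}$$
$$n^{(D+1)/2}(P(z)-P'(z))=\phi(y)\langle\mu,\Sigma^{-1}y\rangle+O(n^{-1/2}).\tag{8}$$

To see this, apply Fourier inversion on the closed Voronoi cell of $2\pi\mathcal Z^*$, where $\mathcal Z^*$ is the dual lattice. By the support assumption, each characteristic function in the family has modulus less than 1 on this cell, except at the origin. Taylor expansion and compactness then bound its modulus by $e^{-c\|\xi\|^2}$.

After centering, each such function differs by $O(\|\xi\|^3)$ from the Gaussian characteristic function with the same covariance. Replacing the factors one at a time shows that the characteristic function $\chi$ of $S-ES$ satisfies
$$|\chi(\xi)-e^{-n\langle\xi,\Sigma\xi\rangle/2}|\le Cn\|\xi\|^3e^{-cn\|\xi\|^2}.$$
The characteristic function of $Y-EY$ is $1+O(\|\xi\|^2)$. Subtracting that of $Y'-EY$ gives $\mathrm i\langle\xi,\mu\rangle+O(\|\xi\|^2)$. Since
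$$\int\|\xi\|^le^{-cn\|\xi\|^2}d\xi=O(n^{-(D+l)/2}),$$
and the Gaussian integrals outside the cell are exponentially small, inversion gives (7) and (8).

Bernstein's inequality also gives
$$P(z)\le C\exp\big(-c\|y\|\min(\|y\|,\sqrt n)\big).\tag{9}$$
By Chebyshev's inequality, $S+Y$ is within $C\sqrt n$ of its mean with probability at least $1/2$. Together with (3), this gives a constant $c_1>0$ such that
$$(P*G_\sigma)(z)\ge c_1n^{-D/2}e^{-2\|y\|}.\tag{10}$$

**Step 2: reduction to one burst.** Let $R,R'$ be the two mass functions in the lemma, and put
$$\zeta=(1+\gamma/2)\,\Delta\kappa/\sqrt{\lambda n}.$$
Since $\zeta$ is small, $-\ln(1-\zeta)$ is at most (4). By symmetry, it suffices to show $R-R'-\zeta R\le0$.

We have $R=e^{-\alpha}\sum_{l\ge0}(\alpha^l/l!)P_l$, where $P_l=P*G_\sigma^{*l}$, and similarly for $R'$. Because $Y$ and $Y'$ are bounded, $P_l\le e^{C/\sqrt n}P_l'$ for $l\ge1$. For large $\kappa$, it follows that
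$$P_l-P_l'-\zeta P_l\le-n^{-1/2}P_l\qquad(l\ge1).$$
We discard the terms with $l\ge2$ and apply (10) to the term $l=1$. It remains to prove
$$n^{(D+1)/2}(P-P'-\zeta P)(z)\le c_1\alpha e^{-2\|y\|}.\tag{11}$$

**Step 3: proof of (11).** First suppose $\|y\|>(\ln n)/8$. By (9), the left side is at most $Cn^{(D+1)/2}e^{-c\|y\|\ln n}$. For large $n$, this is less than $c_1n^{-1/8}e^{-2\|y\|}$, as required.

Now suppose $\|y\|\le(\ln n)/8$. Let $r=\langle y,\Sigma^{-1}y\rangle^{1/2}$. By (7), (8), and Cauchy–Schwarz, the left side is at most
$$\frac{\Delta}{\sqrt\lambda}\,\phi(y)\big(r-(1+\gamma/2)\kappa\big)+C\kappa n^{-1/2}.$$
The second term is at most half the right side of (11), because $\alpha e^{-2\|y\|}\ge n^{-3/8}$. The first term is positive only if $r>(1+\gamma/2)\kappa$. In that case, since $\|y\|\le Cr$ and $\kappa$ is large, it is at most
$$Cre^{-r^2/2}\le\tfrac12c_1e^{-\kappa^2/2}e^{-2\|y\|}=\tfrac12c_1\alpha e^{-2\|y\|}.$$
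This proves (11). □

## APPENDIX B
## PROOFS OF THEOREMS VI.1 AND VI.2

### A. The Score of a Group

Suppose that the true categories are independent. Take disjoint sets $H_1,\dots,H_m$ of participants, and regard all remaining parties as one further group. The tuple $(V_{H_1},\dots,V_{H_m})$ records every message between groups.

By induction on the rounds, this tuple equals a given record exactly when each group, on receiving its recorded incoming messages, sends its recorded outgoing messages. Each of these conditions involves only one group's inputs and coins and the messages that cross its boundary. We obtain the standard *product property*:

> Given $(V_{H_1},\dots,V_{H_m})$, the inputs and coins of different groups are independent. The conditional law for $H_l$ depends only on $V_{H_l}$.

In particular, the aggregator's coins are independent of the data given $V_{[N]}$. By Jensen's inequality, we may assume that $\widehat x$ is a function of $V_{[N]}$.

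Now let the $t_u$ be i.i.d. with law $\theta$, where $\min_i\theta_i\ge\rho>0$. Fix two categories $i\ne i'$, and define
$$S_H=\sum_{u\in H}\Big(\frac{\mathbf 1\{t_u=i\}}{\theta_i}-\frac{\mathbf 1\{t_u=i'\}}{\theta_{i'}}\Big),\qquad T_H=E[S_H\mid V_H].$$
Then $T_{[N]}$ is the derivative of the log-likelihood of $V_{[N]}$ in the direction $e_i-e_{i'}$. We write $\|X\|_2=(EX^2)^{1/2}$.

**Lemma B.1.** *(a) If $H$ is the disjoint union of $H_1,\dots,H_m$, then the $T_{H_l}$ are orthogonal, and*
$$T_H=E\Big[\sum_lT_{H_l}\,\Big|\,V_H\Big].$$
*(b) If $|H|=k$ and $V_H$ is $(\epsilon,\delta)$-private, then*
$$\big\|\big(|T_H|-k(e^\epsilon-1)\big)_+\big\|_2\le kF\sqrt{\delta/\rho}.$$

*Proof.* (a) By the product property, $T_{H_l}=E[S_{H_l}\mid V_{H_1},\dots,V_{H_m}]$. For $l\ne l'$, conditional independence gives $E[T_{H_l}T_{H_{l'}}]=E[S_{H_l}S_{H_{l'}}]=0$. The view $V_H$ is a function of the $V_{H_l}$, so the formula follows from the tower property.

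(b) For $u\in H$ and $c\in[F]$, let $r_{u,c}=P(t_u=c\mid V_H)/\theta_c$. Then $T_H=\sum_{u\in H}(r_{u,i}-r_{u,i'})$. We have $0\le r_{u,c}\le1/\rho$ and $\min_cr_{u,c}\le1$. Hence
$$|r_{u,i}-r_{u,i'}|\le e^\epsilon-1+X_u,\qquad X_u=\big(\max_cr_{u,c}-e^\epsilon\min_cr_{u,c}\big)_+.$$
By Bayes' rule, $r_{u,c}$ is the density of the law of $V_H$ given $t_u=c$, relative to its unconditional law. Averaging the privacy inequality over the other participants' categories gives $E(r_{u,c}-e^\epsilon r_{u,c'})_+\le\delta$. Thus $EX_u\le F^2\delta$ and $EX_u^2\le F^2\delta/\rho$. The triangle inequality finishes the proof. □

### B. Information Is Lost at Many Scales

Partition $[N]$ into $2^g$ nonempty *cells*, where $g$ is now any integer with $1\le2^g\le N$. A set of *height* $j$ is a union of $2^j$ cells. Put $n_j=2^{j-g}N$ and
$$J_j=E[T_H^2]/n_j,$$
where $H$ is a uniformly random set of height $j$, independent of the execution. Lemma B.1(a) shows that $J_0\ge J_1\ge\dots\ge J_g=E[T_{[N]}^2]/N$.

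We use the following normal approximation [21, Ch. 3]. Let $\xi_l$ be independent centered variables with $|\xi_l|\le B$ and total variance $\sigma^2$. Let $Z$ be standard normal. For every 1-Lipschitz $f$,
$$\Big|Ef\Big(\sum_l\xi_l\Big)-Ef(\sigma Z)\Big|\le C_0B,\tag{12}$$
where $C_0$ is an absolute constant.

In an interactive protocol, the scores of different groups can be dependent. We will therefore apply (12) to the random choice of groups, with the execution held fixed.

**Lemma B.2.** *For each $\gamma\in(0,1)$ there is $L_0$, depending only on $\gamma$, with the following property. Let $b>0$ and $L\ge L_0$. Suppose that there are $L$ heights $j$ at which every set $H$ satisfies*
$$\big\|\big(|T_H|/\sqrt{n_j}-b\big)_+\big\|_2\le b/L.$$
*Then $J_g\le(1+\gamma)b^2/(2\ln L)$.*

*Proof.* Divide all scores by $b$, so that $b=1$. Call the $L$ heights *good*. At a good height, $J_j\le4$. Suppose for a contradiction that $J_g>(1+\gamma)/(2\ln L)$. Fix $\eta>0$ such that
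$$(1+2\eta)^2\le(1-2\eta)(1+\gamma/2),$$
and let $m=\lceil4\log_2L\rceil$.

We claim that, for large $L$, any good heights $j<j'$ with $j'-j\ge m$ and $g-j'\ge m$ satisfy
$$J_j-J_{j'}\ge L^{-1+\eta}.\tag{13}$$
This suffices. Keep every $m$th good height, starting with the lowest, and discard the highest one kept. At least $L/m-2$ consecutive pairs remain. Summing (13) over them gives $4\ge(L/m-2)L^{-1+\eta}$, which is false for large $L$.

**Step 1: the loss is a projection error.** Let $M=2^{g-j}$ and $r=2^{j'-j}$. Then $r\ge L^4$ and $r/M\le L^{-4}$. Group the cells uniformly at random into sets $H_1,\dots,H_M$ of height $j$. Independently order these sets at random. Let $I$ index the first $r$ of them, and let $H$ be their union. Put
$$U_l=\frac{T_{H_l}}{\sqrt{n_j}},\qquad U=\frac{T_H}{\sqrt{n_{j'}}},\qquad W=\frac1{\sqrt r}\sum_{l\in I}U_l.$$
Applying Lemma B.1(a) to each choice of the sets gives
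$$\|W\|_2^2=J_j,\qquad \|W-U\|_2^2=J_j-J_{j'}.\tag{14}$$

**Step 2: independent sampling.** Let $K$ be an independent $\mathrm{Binomial}(M,r/M)$ variable, and let $I'$ index the first $K$ sets in the ordering. The indicators $B_l=\mathbf 1\{l\in I'\}$ are independent Bernoulli$(r/M)$ variables. They are also independent of the grouping and the execution. Let $\overline U_l$ be $U_l$ clipped to $[-1,1]$, and define
$$W'=\frac1{\sqrt r}\sum_{l=1}^M\Big(B_l-\frac rM\Big)\overline U_l.$$
We pass from $W$ to $W'$ by three changes.

- Replacing $I$ by $I'$ has mean squared effect $J_jE|K-r|/r\le4/\sqrt r$, by orthogonality.
- Subtracting $r/M$ from each $B_l$ has mean squared effect $J_jr/M\le4L^{-4}$, by orthogonality.
- Clipping has mean squared effect at most $M^{-1}\sum_lE(U_l-\overline U_l)^2\le L^{-2}$, by independence of the $B_l$.

Thus $\|W-W'\|_2\le5/L$. Since $j'$ is good, $U$ is within $1/L$, in the same norm, of a variable with values in $[-1,1]$. By (14),
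$$\sqrt{J_j-J_{j'}}\ge\|(|W'|-1)_+\|_2-6/L.\tag{15}$$

**Step 3: the Gaussian tail.** Condition on the grouping and the execution. Then $W'$ is a sum of independent centered variables, each bounded by $r^{-1/2}\le L^{-2}$. Its conditional variance $\sigma^2$ is at most 1. For large $L$,
$$E\sigma^2=\|W'\|_2^2\ge\big(\sqrt{J_g}-5/L\big)^2\ge\frac{1+\gamma/2}{2\ln L}.$$

Let $f(w)=(|w|-1-\eta)_+$ and $\psi(z)=Ef(\sqrt z\,Z)$. We have
$$\psi'(z)=(2\pi z)^{-1/2}e^{-(1+\eta)^2/(2z)},$$
which increases on $(0,1]$. So $\psi$ is convex on $[0,1]$. By (12) and Jensen's inequality,
$$\begin{aligned}Ef(W')&\ge\psi(E\sigma^2)-C_0L^{-2}\\&\ge\eta\,P\Big(|Z|\ge\frac{1+2\eta}{\sqrt{E\sigma^2}}\Big)-C_0L^{-2}\\&\ge\eta\,P\Big(|Z|\ge\sqrt{2(1-2\eta)\ln L}\Big)-C_0L^{-2}=L^{-1+2\eta-o(1)}.\end{aligned}$$
Finally, $(|w|-1)_+^2\ge\eta f(w)$. Substituting into (15) proves (13). □

### C. From Information to Error

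**Lemma B.3.** *Let $0<\rho\le1/(2F)$. Suppose that $E[T_{[N]}^2]\le NJ$ for all $i\ne i'$ and all $\theta$ with $\min_c\theta_c\ge\rho$. If the noise level is at most $v$, then*
$$\sqrt v\ge\Big(\frac J2+\frac{4\pi^2}{N\rho^2}\Big)^{-1/2}-2\sqrt\rho.$$

*Proof.* Draw $\theta_2,\dots,\theta_F$ independently from the density $(2/\rho)\sin^2(\pi z/\rho)$ on $[\rho,2\rho]$, whose Fisher information is $4\pi^2/\rho^2$. Put $\theta_1=1-\sum_{c\ge2}\theta_c$, which is at least $\rho$.

We use the van Trees inequality [22] along a fixed direction. For a smooth prior that vanishes on its boundary, the Bayes squared error for a linear function of $\theta$ is at least $d^2/(I_{\rm data}+I_{\rm prior})$. Here $d$ is the derivative of the function in that direction, and the denominator is the sum of the average Fisher information of the data and the Fisher information of the prior in that direction.

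Along $e_i-e_{i'}$, the function $\theta_i-\theta_{i'}$ has derivative 2, and the prior information is at most $8\pi^2/\rho^2$. With $z=\widehat x/N-\theta$, we get
$$E(z_i-z_{i'})^2\ge\frac4{NJ+8\pi^2/\rho^2}.$$
Since $\sum_{i<i'}(z_i-z_{i'})^2\le F\|z\|^2$, it follows that
$$\frac{E\|\widehat x-N\theta\|^2}{(F-1)N}\ge\Big(\frac J2+\frac{4\pi^2}{N\rho^2}\Big)^{-1}.$$
The sampling error satisfies $E\|x-N\theta\|^2\le2N\,E(1-\theta_1)\le4(F-1)N\rho$. The triangle inequality gives the result. □

### D. Proof of Theorem VI.1

*Proof.* Let $v$ be the noise level.

**The term $\Lambda_0$.** Fix $k$ with $\epsilon_k<\infty$. Split the participants into $\lfloor N/k\rfloor\ge N/(2k)$ groups, each of size at least $k$. In each group, give one member an independent uniform category in $\{1,2\}$. Give everyone else category 1.

Reveal the views of all groups. By the product property, the chosen members' categories remain independent, and the posterior of each depends only on its own group's view. By privacy, its odds lie in $[e^{-\epsilon_k},e^{\epsilon_k}]$. Each group therefore contributes at least $e^{-\epsilon_k}/4$ to the posterior variance of $x_2$. Maximizing over $k$ gives
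$$v\ge\frac{\Lambda_0}{8(F-1)}.\tag{16}$$

**The term $\Lambda_1$.** Assume that $\Lambda_1>0$, and let $L$ attain the maximum in (6). Take $g=\lfloor\log_2N\rfloor$ and cells of size 1 or 2. A set of height $j$ has size between $k_j$ and $2k_j$, and $n_j\ge k_j$.

We have $e^\epsilon-1\le2\epsilon$ for $\epsilon\le1$. At each of the $L$ active scales of lowest rank, Lemma B.1(b) therefore gives
$$|T_H|/\sqrt{n_j}\le4\sqrt{\tau_L}\quad\text{almost surely}.$$
For large $L$ we apply Lemma B.2 with $\gamma=1/2$. For bounded $L$ we use $J_g\le J_j\le16\tau_L$. In both cases,
$$J_g\le\frac{C\tau_L}{\ln(1+L)}=\frac C{\Lambda_1},$$
with an absolute constant $C$.

Let $A=\min(N,\Lambda_1)$ and $\rho=\sqrt{A/N}/(2F)$. Lemma B.3 gives
$$\sqrt v\ge c_F\sqrt A-2(A/N)^{1/4}.$$
If $NA$ exceeds a sufficiently large $C_F$, this implies $v\ge c_FA$. Otherwise $A\le C_F/N$. Since some scale is active, $\epsilon_N\le1$ and $\Lambda_0\ge1/(eN)$, so (16) again gives $v\ge c_FA$. Combining this bound with (16) proves the theorem. □

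### E. Proof of Theorem VI.2

*Proof.* Suppose that every set of size at least $N^a$ has the stated privacy. Let $g$ be the largest integer with $\lfloor N/2^g\rfloor\ge N^a$. Use $2^g$ cells whose sizes differ by at most one. Every set of height $j$ then has size $k=(1+o(1))n_j$, and $k\ge N^a$. Set
$$L=g+1,\qquad \rho=(\ln N)^{-2},\qquad b=2(1-\gamma/2)\sqrt{\frac{\ln\ln N}v}.$$
We have $\ln L\sim\ln\ln N$. All estimates below are uniform in $v$, $H$, $i$, $i'$, and $\theta$ with $\min_c\theta_c\ge\rho$.

Let $\epsilon_k$ denote the privacy level in the theorem. It tends to zero, so for large $N$,
$$\frac{k(e^{\epsilon_k}-1)}{\sqrt{n_j}}=(1+o(1))\,2(1-\gamma)\sqrt{\frac{\ln\ln N}v}\le b.$$
By Lemma B.1(b),
$$\big\|\big(|T_H|/\sqrt{n_j}-b\big)_+\big\|_2\le2FN^{-a\beta/2}\ln N\le b/L.$$
Thus all $L$ heights satisfy the hypothesis of Lemma B.2. Applying that lemma with $\gamma/2$ gives, for large $N$,
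$$J_g\le\frac{(1+\gamma/2)\,b^2}{2\ln L}\le\frac{2(1-\gamma/2)}v.$$
Lemma B.3 and the assumption $1/\ln N\le v\le\ln N$ now yield
$$\sqrt v\ge\Big(\frac{1-\gamma/2}v+\frac{4\pi^2\ln^4N}N\Big)^{-1/2}-\frac2{\ln N}=(1-o(1))\sqrt{\frac v{1-\gamma/2}}.$$
This is impossible for large $N$. □
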